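# SHARP GLOBAL SMOOTHNESS OF VALUE AND POLICY FUNCTIONS IN INFINITE-HORIZON OPTIMIZATION PROBLEMS WITH BINDING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Discounted infinite-horizon problems with a strongly concave reward are studied without assuming that optimal paths are interior. The optimal policy and the value function are known to belong to Bessel potential spaces of orders $1$ and $2$. For piecewise $\mathcal C^{2,\alpha}$ state spaces and $\mathcal C^{2,\alpha}$ rewards, both orders are raised by every $\sigma<1/\max\{p,p_0\}$, where $p$ is the integrability exponent and $p_0$ is finite for every discount factor. The resulting range $\sigma<1/p$ for $p\ge p_0$ is best possible. For quadratic rewards on polytopes with $K$ faces, the worst-case value of $p_0$ is determined up to replacing $\log K$ by $\log(K/8)$. For data that are only $\mathcal C^2$, the known orders are shown to be optimal.

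**AMS Classification:** 90C39, 46E35, 90C31

**Keywords:** Dynamic programming, Infinite horizon, Binding constraints, Bessel potential spaces, Approximation rates.

## 1. INTRODUCTION

This paper concerns the regularity of the solution of

$$\text{Problem }\Sigma_\infty:\qquad J^o(x_0)=\sup\Big\{\sum_{t=0}^\infty\beta^th(x_t,x_{t+1})\Big\}\quad\text{s.t. }(x_t,x_{t+1})\in D,\ \ t=0,1,\dots$$

Here $X\subset\mathbb R^d$ is the *state space*, $D\subseteq X\times X$ is the set of admissible transitions, $h$ is the *transition reward*, and $\beta\in(0,1)$ is the *discount factor*. We call $J^o$ the *value function* and write $g^o$ for the *optimal policy*.

How well these functions can be approximated depends on their smoothness on the whole of $X$. Let $\mathcal B_p^s(\mathbb R^d)=(1-\Delta)^{-s/2}\mathcal L_p(\mathbb R^d)$ be the Bessel potential space and $\mathcal B_p^s(X)$ the set of restrictions of its elements to $X$. For $D=X\times X$ and a $\mathcal C^2$ reward with negative definite Hessian, Gnecco and Sanguineti [9, Proposition 5.2] proved that

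$$g^o\in\mathcal B_p^1(X)\quad(1<p<\infty),\qquad J^o\in\mathcal B_p^2(X)\quad(1\le p<\infty).\tag{1}$$

To our knowledge, general results of higher order require optimal paths to be interior, or at least to become interior after finitely many stages. Otherwise each of infinitely many stages can put kinks into $g^o$, and chaotic dynamics can make these kinks multiply.

We prove that, whichever constraints bind and however often,

$$g^o\in\mathcal B_p^{1+\sigma}(X),\qquad J^o\in\mathcal B_p^{2+\sigma}(X)\qquad\text{for }1\le p<\infty,\quad0\le\sigma<\frac1{\max\{p,p_0\}}.$$

The additional hypothesis is that the reward and the constraints defining $X$ have Hölder continuous second derivatives, with a constraint qualification when $X$ is not a polytope. We also show that $1/p$ cannot be increased, that $p_0$ is asymptotically exact for quadratic rewards on polytopes, and that the Hölder condition cannot be dropped. The main new tool is Proposition 4.2: if two initial states activate the same constraints for $N$ stages, then the derivative of $g^o$ is almost constant on the entire segment between them.

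Section 2 presents an example that limits the attainable smoothness. Sections 3 and 4 estimate how errors propagate along optimal paths and along segments of initial states. Section 5 reviews earlier work and proves the main theorem. Section 6 shows that it is sharp, and Section 7 extends it to linear dynamical systems. A lemma on projections is proved in the Appendix.

## 2. AN EXAMPLE WITH A BINDING CONSTRAINT

Let $X=[0,1]$, $D=X\times X$, $0<\varepsilon\le\beta$, and $h(x,y)=-\frac12x^2-\frac\beta2y^2+\varepsilon(x-\frac12)y$. Then

$$g^o(x)=\frac{\varepsilon}{2\beta}\big(x-\tfrac12\big)_+,\qquad J^o(x)=-\frac{x^2}2+\frac{\varepsilon^2}{4\beta}\big(x-\tfrac12\big)_+^2.$$

Indeed, with this $J^o$ the function $y\mapsto h(x,y)+\beta J^o(y)$ is concave, and on $[0,\frac12]$ it equals $-\frac12x^2-\beta y^2+\varepsilon(x-\frac12)y$. Its maximizer is therefore $g^o(x)\le\frac14$, and Bellman's equation holds.

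Both $(g^o)'$ and $(J^o)''$ jump at $\frac12$. For $\sigma>1/p$ one has $\mathcal B_p^{k+\sigma}(\mathbb R)\subset\mathcal C^k(\mathbb R)$, and for $1<p<\infty$ the elements of $\mathcal B_p^{1/p}(\mathbb R)$ have vanishing mean oscillation. Hence a gain $\sigma>1/p$ over (1) is impossible, and so is $\sigma=1/p$ when $p>1$.

## 3. ERROR PROPAGATION ALONG OPTIMAL PATHS

The first assumption is that of [9, Proposition 5.2]. The second is used from Section 4 on.

**Assumption 3.1.** *$X$ is compact and convex with nonempty interior, $D=X\times X$, $h\in\mathcal C^2(D)$, and $\nabla^2h$ is negative definite on $D$.*

**Assumption 3.2.** *For some $\alpha\in(0,1]$, $h\in\mathcal C^{2,\alpha}(D)$ and one of the following holds:*

*(a) $X$ is a polytope;*

*(b) $X=\{x:f_i(x)\le0\text{ for all }i\}$ for finitely many convex $f_i\in\mathcal C^{2,\alpha}_{\rm loc}(\mathbb R^d)$, and the gradients of the active constraints are linearly independent at each point of $X$.*

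The *quadratic case* means that $X$ is a polytope and $h$ is a polynomial of degree two.

Under Assumption 3.1, $J^o$ is concave and $g^o$ is unique. By Danskin's envelope theorem, $\nabla J^o(x)=\nabla_1h(x,g^o(x))$ on $\operatorname{int}(X)$. By compactness there is $\gamma\in(0,1)$ such that, on $D$,

$$(a^T\nabla^2_{1,2}h\,b)^2\le\gamma^2\,(a^T\nabla^2_{1,1}h\,a)(b^T\nabla^2_{2,2}h\,b)\qquad(a,b\in\mathbb R^d).\tag{2}$$

We set

$$\theta\triangleq\frac{\gamma}{1+\sqrt{1-\gamma^2}}\in(0,1),\qquad\text{so that}\quad\theta+\theta^{-1}=2/\gamma.$$

Fix $\rho\in(\theta,1)$ and put $\lambda\triangleq\rho/\sqrt\beta$. The letters $c,C$ denote positive constants that depend only on the problem and on fixed parameters such as $\rho$.

We write the optimality conditions with Robinson's normal map [21]. Let $P$ be the Euclidean projection onto $X$ and let $G(x,y,z)\triangleq\beta^{-1}\nabla_2h(x,y)+\nabla_1h(y,z)$. The *residuals* of a sequence $u=(u_t)_{t\ge0}$ in $\mathbb R^d$ are

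$$R_t(u)\triangleq u_t-Pu_t-G(Pu_{t-1},Pu_t,Pu_{t+1}),\qquad t\ge1.$$

Let $(x_t)$ be the optimal path from $x$. Since $x_t$ maximizes $h(x_{t-1},\cdot)+\beta h(\cdot,x_{t+1})$ on $X$, the vector $G(x_{t-1},x_t,x_{t+1})$ is an outer normal to $X$ at $x_t$. Define

$$u_0(x)\triangleq x,\qquad u_t(x)\triangleq x_t+G(x_{t-1},x_t,x_{t+1})\quad(t\ge1).$$

Then $Pu_t(x)=x_t$ and $R_t(u(x))=0$. All the $u_t(x)$ lie in a fixed closed ball $B$.

The next estimate is a form of exponential decay of sensitivity; compare [15, 17, 24]. We prove it by the classical method of exponential weights [7], because we need the exact rate.

**Proposition 3.3.** *Let Assumption 3.1 hold. For all bounded sequences $u,\tilde u$ and all $t\ge0$,*

$$\beta^{t/2}\|u_t-\tilde u_t\|\le C\rho^t\|u_0-\tilde u_0\|+C\sum_{k\ge1}\rho^{|t-k|}\beta^{k/2}\|R_k(u)-R_k(\tilde u)\|.$$

*In particular, $\|u_t(x)-u_t(y)\|\le C\lambda^t\|x-y\|$ for $x,y\in X$.*

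**Proof.** Replacing $\tilde u_0$ by $u_0$ changes only $R_1(\tilde u)$, and by at most $C\|u_0-\tilde u_0\|$. So we may assume that $u_0=\tilde u_0$ and $t\ge1$. Put

$$v_k=Pu_k-P\tilde u_k,\qquad m_k=u_k-\tilde u_k-v_k,\qquad e_k=R_k(u)-R_k(\tilde u).$$

Then $v_0=0$, and $m_k^Tv_k\ge0$ by monotonicity of the normal cone. Let $H^k$ be the mean of $-\nabla^2h$ over the segment from $(P\tilde u_k,P\tilde u_{k+1})$ to $(Pu_k,Pu_{k+1})$. We have

$$e_k=m_k+\beta^{-1}\big(H^{k-1}_{21}v_{k-1}+H^{k-1}_{22}v_k\big)+H^k_{11}v_k+H^k_{12}v_{k+1}.\tag{3}$$

Set $w_k=\rho^{|t-k|}$ and $a_k=w_kv_k$. Multiplying (3) by $\beta^kw_k^2v_k^T$ and summing gives

$$\sum_{k\ge0}\beta^k\Big[a_k^TH^k_{11}a_k+(\rho+\rho^{-1})a_k^TH^k_{12}a_{k+1}+a_{k+1}^TH^k_{22}a_{k+1}\Big]\le\sum_{k\ge1}\beta^kw_k\,e_k^Ta_k.$$

By (2), the arithmetic–geometric mean inequality and averaging, $2|a^TH^k_{12}b|\le\gamma(a^TH^k_{11}a+b^TH^k_{22}b)$. Since $\rho+\rho^{-1}<2/\gamma$, the bracket is at least $c\|a_k\|^2$. The Cauchy–Schwarz inequality then yields

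$$\Big(\sum_k\beta^kw_k^2\|v_k\|^2\Big)^{1/2}\le C\Big(\sum_k\beta^kw_k^2\|e_k\|^2\Big)^{1/2}\le C\sum_k\beta^{k/2}w_k\|e_k\|.$$

This bounds $v_{t-1},v_t,v_{t+1}$ as required, and (3) then bounds $m_t$. ■

## 4. ERROR PROPAGATION ALONG SEGMENTS OF INITIAL STATES

We denote by $F'(z;v)$ the one-sided derivative of a map $F$ at $z$ in the direction $v$, and put $\bar s\triangleq\min\{s,1-s\}$. The following lemma is proved in the Appendix.

**Lemma 4.1.** *Let $X$ be as in Assumption 3.2. Then $P$ is directionally differentiable, and $B$ has a partition into a finite number $K$ of cells with the following property. If $a,b$ lie in one cell, $z\in B$, and $0<s<1$, then*

$$\|P'(z;b-a)-(Pb-Pa)\|\le C\,\frac{\|z-a-s(b-a)\|}{\bar s}+C\|b-a\|^{1+\alpha}.\tag{4}$$

*If $X$ is a polytope, the last term can be omitted and $K$ can be taken to be the number of nonempty faces of $X$, including $X$ itself.*

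Call $x,y\in X$ *$N$-equivalent* if $u_t(x)$ and $u_t(y)$ lie in the same cell for each $t=0,\dots,N+1$. There are at most $K^{N+2}$ equivalence classes. The next result assumes nothing about the classes of the points between $x$ and $y$.

**Proposition 4.2.** *Let Assumptions 3.1 and 3.2 hold. Let $N\ge1$, let $x,y$ be $N$-equivalent, and put $r=\|y-x\|$. Set $\eta_k=1$ for $k>N$. For $k\le N$ set $\eta_k=0$ in the quadratic case and $\eta_k=(\lambda^kr)^\alpha$ otherwise. Then, for almost every $s\in(0,1)$,*

$$\Big\|\frac d{ds}g^o\big(x+s(y-x)\big)-\big(g^o(y)-g^o(x)\big)\Big\|\le CrE,\qquad E\triangleq\sum_{k\ge1}k\rho^{2k}\eta_k.$$

**Proof.** Put $a=u(x)$, $b=u(y)$, $\delta=b-a$, and $\ell(s)=a+s\delta$. By Proposition 3.3, $\|\delta_k\|\le C\lambda^kr$.

*Step 1: derivatives of the residuals.* We claim that, for every sequence $z$ in $B$, every $s\in(0,1)$ and every $k\ge1$,

$$\beta^{k/2}\|R_k'(z;\delta)\|\le Cr\rho^k\eta_k+\frac C{\bar s}\sum_{|j-k|\le1}\beta^{j/2}\|z_j-\ell_j(s)\|.\tag{5}$$

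For $k>N$ this holds because $R_k$ is Lipschitz, uniformly in $k$. Let $k\le N$. Bold letters denote the triples of entries with indices $k-1,k,k+1$, on which $P$ acts entrywise. Put $\zeta_j=P'(z_j;\delta_j)-(Pb_j-Pa_j)$. Subtracting $R_k(b)-R_k(a)=0$ from $R_k'(z;\delta)$ gives

$$R_k'(z;\delta)=-\zeta_k-\nabla G(P\mathbf z)\boldsymbol\zeta+\big[G(P\mathbf b)-G(P\mathbf a)-\nabla G(P\mathbf z)(P\mathbf b-P\mathbf a)\big].$$

The $\zeta_j$ are bounded by (4). The bracket vanishes in the quadratic case. In general $\nabla G$ is $\alpha$-Hölder and $B$ is bounded, so the norm of the bracket is at most

$$C\big(\|\mathbf z-\boldsymbol\ell(s)\|+\|\boldsymbol\delta\|\big)^{1+\alpha}\le C\|\mathbf z-\boldsymbol\ell(s)\|+C\|\boldsymbol\delta\|^{1+\alpha}.$$

Since $\beta^{k/2}\|\boldsymbol\delta\|^{1+\alpha}\le Cr\rho^k(\lambda^kr)^\alpha$, inequality (5) follows.

*Step 2: the optimal sequences stay close to $\ell(s)$.* The Lipschitz function $s\mapsto R_k(\ell(s))$ vanishes at $0$ and at $1$. Take $z=\ell(s)$ in (5) and integrate from the nearer endpoint:

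$$\beta^{k/2}\|R_k(\ell(s))\|\le C\bar s\,r\rho^k\eta_k.$$

From now on let $z(s)=u(x+s(y-x))$. This sequence has zero residuals and the same initial term as $\ell(s)$. By Proposition 3.3,

$$\beta^{j/2}\|z_j(s)-\ell_j(s)\|\le C\bar s\,rS_j,\qquad S_j\triangleq\sum_{k\ge1}\rho^{|j-k|+k}\eta_k.\tag{6}$$

*Step 3: so do their derivatives.* Insert (6) into (5). The factors $\bar s$ cancel. As $S_{k\pm1}\le S_k/\rho$ and $\rho^k\eta_k\le S_k$, we get

$$\beta^{k/2}\|R_k'(z(s);\delta)\|\le CrS_k.$$

Let $s$ be a point at which the Lipschitz functions $z_1$ and $Pz_1$ are differentiable. For small $\varepsilon>0$, the sequences $z(s+\varepsilon)$ and $z(s)+\varepsilon\delta$ have the same initial term. Proposition 3.3 gives

$$\|z_1(s+\varepsilon)-z_1(s)-\varepsilon\delta_1\|\le C\sum_{k\ge1}\rho^k\beta^{k/2}\|R_k(z(s)+\varepsilon\delta)\|.$$

The residuals on the right are at most $C\varepsilon$, uniformly in $k$. Dividing by $\varepsilon$ and using dominated convergence, we obtain

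$$\|\dot z_1(s)-\delta_1\|\le Cr\sum_{k\ge1}\rho^kS_k\le CrE,$$

where we used $\sum_{k\ge1}\rho^{k+|k-i|}\le Ci\rho^i$ for $i\ge1$.

Finally, $g^o(x+s(y-x))=Pz_1(s)$ has derivative $P'(z_1(s);\dot z_1(s))$, which is within $\|\dot z_1(s)-\delta_1\|$ of $P'(z_1(s);\delta_1)$. By (4) and (6), the latter is within $Cr(S_1+\eta_1)\le CrE$ of $Pb_1-Pa_1=g^o(y)-g^o(x)$. ■

## 5. SMOOTHNESS OF THE VALUE AND OPTIMAL POLICY FUNCTIONS

### 5.1. Earlier results

- Without interiority, $g^o$ is Lipschitz under Assumption 3.1 by a theorem of Montrucchio [14], on which (1) is based. Rincón-Zapatero and Santos [20] obtain $J^o\in\mathcal C^1$ for more general correspondences.
- For interior optimal paths, $g^o\in\mathcal C^1$ and $J^o\in\mathcal C^2$; see Santos [22], Montrucchio [16] and, for increasing policies, Araujo [1]. Further derivatives may fail to exist even then [1, 23].
- For constrained linear-quadratic problems, the policy has finitely many affine pieces if the horizon is finite or if the constraints cease to bind after a bounded number of stages [2].
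- Solutions of variational inequalities over polyhedric sets are directionally differentiable [10]. This property alone gives no fractional order of smoothness.
- The limit $1+1/p$ is familiar from the action of a single truncation $u\mapsto|u|$ on fractional Sobolev spaces [6]. Problem $\Sigma_\infty$ involves infinitely many implicitly coupled projections, and optimal dynamics can be chaotic [5, 18].

### 5.2. The main result

With $K$ as in Lemma 4.1, define

$$p_0\triangleq\frac{\log K}{\log\theta^{-2}}\quad\text{in the quadratic case},\qquad p_0\triangleq\frac{\log K}{\log\theta^{-2}}+\max\Big\{\frac1\alpha,\ \frac{\log(\theta/\sqrt\beta)}{\log\theta^{-2}}\Big\}\quad\text{otherwise}.$$

**Theorem 5.1.** *Let Assumptions 3.1 and 3.2 hold, and let $1\le p<\infty$ and $0\le\sigma<1/\max\{p,p_0\}$. Then:*

*(i) $g^o\in\mathcal B_p^{1+\sigma}(X)$;*

*(ii) $J^o\in\mathcal B_p^{2+\sigma}(X)$.*

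**Proof.** Choose $q,\bar p$ with $\max\{p,p_0\}<q<\bar p$ and $\sigma<1/\bar p$. Let $\Lambda=1$ in the quadratic case and $\Lambda=\max\{\rho^{-2/\alpha},\lambda\}$ otherwise, and put $M=K\Lambda>1$. As $\rho\downarrow\theta$, $\log M/\log\rho^{-2}\to p_0$. So we can fix $\rho$ such that

$$N^2\rho^{2N}\le CM^{-N/q}\qquad(N\ge1).\tag{7}$$

Let $e$ be a unit vector and let $I$ be the intersection of $X$ with a line parallel to $e$ that meets $\operatorname{int}(X)$. Let $\varphi$ be the restriction to $I$ of $\partial_eg^o$ or of

$$\partial_e^2J^o(x)=e^T\nabla^2_{1,1}h(x,g^o(x))\,e+e^T\nabla^2_{1,2}h(x,g^o(x))\,\partial_eg^o(x).\tag{8}$$

As $g^o$ is Lipschitz, $\varphi$ is defined almost everywhere on $I$ and is bounded. The constants below do not depend on $e$ or $I$.

*Step 1: approximation of $\varphi$ by step functions.* Fix $N\ge1$ and cut $I$ into at most $C\Lambda^N$ pieces of length at most $\Lambda^{-N}$. For $N$-equivalent points of one piece, the quantity $E$ of Proposition 4.2 is at most $CN^2\rho^{2N}$. This is clear in the quadratic case. Otherwise, note that $\rho^{2k}(\lambda^k\Lambda^{-N})^\alpha$ is geometric in $k$ and is at most $\rho^{2N}$ for $k=0$ and $k=N$, hence for all $k$ in between.

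Within one piece, take the convex hull of each equivalence class. The interior of such a hull is exhausted by an increasing sequence of segments with $N$-equivalent endpoints. By Proposition 4.2, the essential oscillation of $\partial_eg^o$ on the hull is at most $CN^2\rho^{2N}$. The same holds for (8), whose coefficients are constant in the quadratic case and otherwise vary by at most $C\Lambda^{-N\alpha}\le C\rho^{2N}$ on the piece.

The hulls cover the piece. Their endpoints divide it into at most $2K^{N+2}$ open intervals, each contained in a hull. By (7), there is therefore a step function $\varphi_N$ on $I$ with at most $CM^N$ steps such that $\|\varphi-\varphi_N\|_{\mathcal L_\infty}\le CM^{-N/q}$.

*Step 2: moduli of smoothness.* This step is the usual inverse estimate of nonlinear approximation [8]. Extend all functions by zero to the line and put $\varphi_0=0$. Then $\varphi=\sum_{N\ge1}(\varphi_N-\varphi_{N-1})$, where the $N$-th term has at most $CM^N$ jumps and is bounded by $CM^{-N/q}$. So, for $\tau>0$,

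$$\|\varphi(\cdot+\tau e)-\varphi\|_{\mathcal L_{\bar p}}\le C\sum_{N\ge1}M^{-N/q}(M^N\tau)^{1/\bar p}\le C\tau^{1/\bar p}.$$

The second difference of $g^o$ with step $\tau e$ is an integral over $[0,\tau]$ of first differences of $\partial_eg^o$. The third difference of $J^o$ is an integral over $[0,\tau]^2$ of first differences of $\partial_e^2J^o$. Apply Minkowski's inequality, integrate over the lines parallel to $e$, and use $p<\bar p$. The $\mathcal L_p$ moduli of smoothness on $\operatorname{int}(X)$ then satisfy

$$\omega_2(g^o,\tau)_p\le C\tau^{1+1/\bar p},\qquad\omega_3(J^o,\tau)_p\le C\tau^{2+1/\bar p}.$$

*Step 3: extension.* On a bounded Lipschitz domain, a function $f\in\mathcal L_p$ with $\omega_k(f,\tau)_p=O(\tau^s)$, $0<s<k$, belongs to the interpolation space $(\mathcal L_p,\mathcal W_p^k)_{s/k,\infty}$ [13]. Stein's extension operator is bounded on both $\mathcal L_p$ and $\mathcal W_p^k$ [25, Chapter VI, Theorem 5], so it maps $f$ into the Besov space $B^s_{p,\infty}(\mathbb R^d)$. Moreover, for $1\le p<\infty$ and $s'<s$,

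$$\mathcal B_p^{s}(\mathbb R^d)\subset B^s_{p,\infty}(\mathbb R^d)\subset\mathcal B_p^{s'}(\mathbb R^d)\tag{9}$$

by [3, Theorem 6.2.4]. Since $\operatorname{int}(X)$ is a Lipschitz domain and $\sigma<1/\bar p<1$, both statements follow. ■

### 5.3. Comparison of approximation rates

With $n$ polynomial pieces, (1) yields uniform errors of order $n^{-2/d}$ for $J^o$ and $n^{-1/d}$ for $g^o$. Both exponents can now be improved.

**Corollary 5.2.** *Let Assumptions 3.1 and 3.2 hold. For $0<\sigma<1/\max\{1,p_0,d/2\}$ and every $n$, there is a function that is piecewise quadratic on at most $n$ cubes and is uniformly within $Cn^{-(2+\sigma)/d}$ of $J^o$ on $X$. For $0<\sigma<1/\max\{p_0,d\}$, the same holds for $g^o$ with affine pieces and error $Cn^{-(1+\sigma)/d}$.*

**Proof.** Let $Q\supset X$ be a cube. By Birman and Solomyak [4], a function in $\mathcal W_p^s(Q)$ with $sp>d$ can be approximated uniformly within $Cn^{-s/d}$ by polynomials of degree less than $s$ on a suitable partition of $Q$ into at most $n$ cubes. Take $p=\max\{1,p_0,d/2\}$ for $J^o$ and $p=\max\{p_0,d\}$ for $g^o$. Theorem 5.1, applied with a slightly larger $\sigma$, gives extensions in $\mathcal W_p^{2+\sigma}(Q)$ and $\mathcal W_p^{1+\sigma}(Q)$. ■

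## 6. CAN THE EXPONENTS BE IMPROVED?

### 6.1. Sharpness of the threshold $p_0$

We construct a polytope with a zigzag of $m$ edges, for which a derivative of $J^o$ has a graph containing $m$ affine copies of itself. The final counting argument is in the spirit of dimension estimates for fractal interpolation functions [11].

**Proposition 6.1.** *Let $\gamma\in(0,1)$, let $m\ge4$ be even, and let $\log\theta^{-2}/\log m<\sigma<1$. There exist $\beta\in(0,1)$, a polytope $X\subset\mathbb R^3$ with at most $6m-3$ nonempty faces, and a quadratic reward satisfying Assumption 3.1 and (2), such that $g^o\notin\mathcal B_p^{1+\sigma}(X)$ and $J^o\notin\mathcal B_p^{2+\sigma}(X)$ for every $1\le p<\infty$.*

**Proof.** *Step 1: the instance.* Let $\nu=\sqrt{1-\gamma^2}$. For $\varepsilon>0$ put

$$A=\frac{1+\nu+3\varepsilon}\gamma,\qquad\Pi=\frac{\nu+\nu^2+3\varepsilon}\gamma,\qquad\beta=\frac\nu{m^2A(\varepsilon A+\Pi)}.$$

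As $\varepsilon\downarrow0$, $\beta m^2\uparrow\theta^2$. So we can fix $\sigma'\in(0,\sigma)$ and $\varepsilon$ such that $\beta m^{2+\sigma'}>1$.

Let $\xi_j=-1+2j/m$, and let $X$ be the convex hull of the points

$$v_j=\big(\xi_j,\ (-1)^jA,\ \xi_j^2/2\big),\qquad j=0,\dots,m.$$

They are not coplanar, and Euler's formula bounds the number of nonempty faces by $6m-3$. Let

$$-h(x,y)=\tfrac12\big(x_2^2-2\gamma x_2y_1+y_1^2\big)+\nu y_3+\tfrac\varepsilon2\big(x_1^2+x_3^2+\beta y_2^2+y_3^2\big),\tag{10}$$

where subscripts now denote coordinates. Assumption 3.1 and (2) hold. By Bellman's equation, $-J^o(x)=\frac\varepsilon2(x_1^2+x_3^2)+U(x_2)$, where $U(r)=\min_{y\in X}F_r(y)$ for $r\in\mathbb R$ and

$$F_r(y)=\tfrac12r^2-\gamma ry_1+\tfrac{1+\beta\varepsilon}2y_1^2+\beta\big(\tfrac\varepsilon2y_2^2+U(y_2)\big)+\nu y_3+\tfrac{\varepsilon(1+\beta)}2y_3^2.$$

The minimizer $y(r)$ is unique, $g^o(x)=y(x_2)$, and

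$$U'(r)=r-\gamma y_1(r).\tag{11}$$

The function $U$ is convex and $U(r)-r^2/2$ is concave, so $0\le U''\le1$. As $m$ is even, $X$ is symmetric under $y_1\mapsto-y_1$. Hence $U$ is even and $U'(0)=0$.

*Step 2: minimizers on the zigzag.* The affine function

$$L_j(y)=y_3-\xi_jy_1+\tfrac12\xi_j^2-m^{-2}\big(1-(-1)^jy_2/A\big)$$

satisfies $m^2L_j(v_i)=2(i-j)^2-1+(-1)^{i+j}\ge0$, with equality when $|i-j|\le1$. So, for $0\le j<m$, both $L_j$ and $L_{j+1}$ attain their minimum over $X$ at all points of $E_j=[v_j,v_{j+1}]$. A point $y\in E_j$ therefore minimizes $F_r$ if $\nabla F_r(y)$ is a positive multiple of a convex combination of $\nabla L_j$ and $\nabla L_{j+1}$.

Put $c_j=\xi_j+1/m$ and $\mu=\nu+\varepsilon(1+\beta)y_3$, so that $\nu\le\mu\le\nu+\varepsilon$ on $X$. The condition just stated says that, for some $\tau\in[-1,1]$,

$$\gamma r=(1+\beta\varepsilon)y_1+\mu\,(c_j+\tau/m),\qquad\mu\tau=-(-1)^j\beta Am^2\big(\varepsilon y_2+U'(y_2)\big).\tag{12}$$

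*Step 3: affine copies.* Given $(t,\pi)\in\mathbb R^2$, let $y$ be the point with $y_2=t$ on the line through $E_j$. Thus $y_1=c_j-(-1)^jt/(Am)$. Define

$$T_j(t,\pi)=(r,\ r-\gamma y_1),\qquad\text{where}\quad\gamma r=(1+\beta\varepsilon)y_1+\mu c_j-(-1)^j\beta Am(\varepsilon t+\pi).$$

The map $(t,\pi)\mapsto(y_1,\gamma r)$ is affine and triangular with determinant $\beta$. The map $(y_1,\gamma r)\mapsto(r,r-\gamma y_1)$ is linear with determinant $1$. So $T_j$ is affine and multiplies areas by $\beta$.

Let $\Gamma=\{(t,U'(t)):|t|\le A,\ |U'(t)|\le\Pi\}$. This is a connected arc through the origin. If $(t,\pi)\in\Gamma$, then $y\in E_j$, and (12) holds with $|\tau|\le1$ by the choice of $\beta$. Hence $y=y(r)$ and $T_j(t,\pi)=(r,U'(r))$. Moreover, (11) and (12) give

$$\gamma|r|\le1+\nu+2\varepsilon,\qquad\gamma|U'(r)|\le\nu^2+\nu+2\varepsilon.$$

Thus $T_j\Gamma$ is a subarc of $\Gamma$ lying over $Y=[-A+\varepsilon/\gamma,\,A-\varepsilon/\gamma]$.

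For $i\ne j$, the arcs $T_i\Gamma$ and $T_j\Gamma$ share at most one point. Indeed, at a common point $y(r)\in E_i\cap E_j$, which determines $t$ and hence $r$. Consequently the $m^n$ compositions of $n\ge1$ of the maps $T_j$ send $\Gamma$ to subarcs over intervals $Y_\omega\subset Y$ with disjoint interiors.

The arc $\Gamma$ is not straight. For $T_j(0,0)$ we have $y_1=c_j\neq0$ and

$$\gamma r/y_1=1+\beta\varepsilon+\nu+\varepsilon(1+\beta)(c_j^2+m^{-2})/2.$$

This ratio differs for $j=0$ and $j=1$. So $(0,0)$, $T_0(0,0)$ and $T_1(0,0)$ span a triangle of positive area.

*Step 4: counting.* Over each $Y_\omega$, the graph of $U'$ thus contains three points that span a triangle of area $c\beta^n$. If $r_1<r_2<r_3$ are their abscissae, twice this area equals $\big|\int_{r_1}^{r_2}\!\int_{r_2}^{r_3}(U''(t)-U''(t'))\,dt\,dt'\big|$. By Jensen's inequality,

$$\iint_{Y^2}\frac{|U''(t)-U''(t')|}{|t-t'|^{1+\sigma'}}\,dt\,dt'\ \ge\ c\beta^n\sum_\omega|Y_\omega|^{-1-\sigma'}\ \ge\ c\,(\beta m^{2+\sigma'})^n.$$

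Since $n$ is arbitrary, the integral is infinite.

Suppose that $J^o\in\mathcal B_p^{2+\sigma}(X)$ or $g^o\in\mathcal B_p^{1+\sigma}(X)$. By (9) and (11), the function $x\mapsto U''(x_2)$ then has $\mathcal L_p$ modulus of continuity $O(\tau^\sigma)$ on $\operatorname{int}(X)$. The interval $Y$ is covered by the projections of finitely many open cubes compactly contained in $\operatorname{int}(X)$. Hence $\int_Y|U''(t+\tau)-U''(t)|\,dt\le C|\tau|^\sigma$. As $\sigma>\sigma'$, the double integral is finite, a contradiction. ■

Let $\sigma^*(p,K,\gamma)$ be the supremum of the $\sigma$ such that $J^o\in\mathcal B_p^{2+\sigma}(X)$ for every instance of the quadratic case that has at most $K$ nonempty faces and satisfies Assumption 3.1 and (2). The dimension and the discount factor are arbitrary.

**Corollary 6.2.** *For $1\le p<\infty$, $K\ge21$ and $0<\gamma<1$,*

$$\min\Big\{\frac1p,\ \frac{\log\theta^{-2}}{\log K}\Big\}\ \le\ \sigma^*(p,K,\gamma)\ \le\ \min\Big\{\frac1p,\ \frac{\log\theta^{-2}}{\log(K/8)}\Big\}.$$

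*The same bounds hold for the gain in smoothness of $g^o$.*

**Proof.** The lower bound is Theorem 5.1. For the upper bound, use Section 2 with $\varepsilon$ small, and Proposition 6.1 with the largest even $m$ such that $6m-3\le K$. This $m$ satisfies $m\ge4$ and $K\le6m+8\le8m$. ■

**Remark 6.3.** The instances of Proposition 6.1 have $\beta$ close to $\theta^2/m^2$. We do not claim that $p_0$ is optimal for each fixed $\beta$, nor that its additional term outside the quadratic case is optimal.

### 6.2. The role of the Hölder condition

**Proposition 6.4.** *Under Assumption 3.1 alone, the orders in (1) cannot be increased for any $p$. For $J^o$ this is so even when $X$ is an interval. For both $J^o$ and $g^o$ it is so even when $h$ is quadratic and $X$ is as in Assumption 3.2(b) with $\mathcal C^2$ constraints.*

**Proof.** Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(t)=2+\sum_{k\ge1}k^{-2}\cos(2^kt)\in(0,4)$. For any smooth cutoff function $\chi\ge0$, $\chi\not\equiv0$, the Fourier transform of $\chi\psi''$ at $2^k$ has exact order $k^{-2}$. So $\psi''$ belongs to no space $\mathcal W_1^\sigma$, $0<\sigma<1$, near $0$.

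For $X=[-1,1]$ and $h(x,y)=-\psi(x)-y^2$ we have $J^o=-\psi$, which settles the case of an interval.

Next take the reward (10), with any $\beta$, on $X=\{|x_1|\le1,\ |x_2|\le1,\ \psi(x_1)\le x_3\le3\}$. The formula for $F_r$ and (11) remain valid. As $F_r$ increases with $y_3$, the minimizer has $y_3=\psi(y_1)$. For $r$ near $0$ it solves $\gamma r=(1+\beta\varepsilon)y_1+\mu\psi'(y_1)$, where $\mu=\nu+\varepsilon(1+\beta)\psi(y_1)$. Thus $r\mapsto y_1(r)$ is a $\mathcal C^1$ diffeomorphism near $0$, and

$$\gamma/y_1'(r)=1+\beta\varepsilon+\varepsilon(1+\beta)\psi'(y_1)^2+\mu\,\psi''(y_1).$$

As in Step 4 above, any gain for $g^o$ or $J^o$ would put $y_1'$ in some $\mathcal W_1^\sigma$, $0<\sigma<1$, near $0$. This class is preserved by bi-Lipschitz changes of variable, by composition with Lipschitz functions, and by sums and products with them. So $\psi''$ would belong to it, a contradiction. ■

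## 7. EXTENSIONS

The method also covers linear dynamical systems $x_{t+1}=Ax_t+c_{t+1}$ with constrained controls $c_t\in W$. Here $D\ne X\times X$ in general.

**Proposition 7.1.** *Let $X$ be compact and convex with nonempty interior. Let $W\subset\mathbb R^d$ be a nonempty polytope of any dimension, or a nonempty compact set as in Assumption 3.2(b). Suppose that $AX+W\subset X$ and $D=\{(x,y):x\in X,\ y-Ax\in W\}$. Let $h$ be $\mathcal C^{2,\alpha}$ with negative definite Hessian on $X_1\times X_1$, where $X_1$ is a compact convex neighborhood of $X$. Then the conclusions of Theorem 5.1 hold for some finite $p_0$.*

**Proof.** The powers of $A$ are bounded because $A(X-X)\subset X-X$. Let $P$ now be the projection onto $W$. For bounded sequences $(x_t,u_t)\in X_1\times\mathbb R^d$ with $u_0=0$, put $n_t=u_t-Pu_t$ and

$$R_t=\big(x_t-Ax_{t-1}-Pu_t,\ \ n_t-\beta A^Tn_{t+1}-G(x_{t-1},x_t,x_{t+1})\big),\qquad t\ge1.$$

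Along an optimal path, $\sum_{k\ge0}(\beta A^T)^kG(x_{t+k-1},x_{t+k},x_{t+k+1})$ is $\beta^{-t}$ times the gradient of the total reward with respect to $c_t$. It is therefore an outer normal to $W$ at $c_t$. Adding it to $c_t$ defines uniformly bounded $u_t$ with $R_t=0$. By Danskin's theorem,

$$\nabla J^o(x)=\nabla_1h(x,g^o(x))+\beta A^Tn_1.\tag{13}$$

Consider two sequences with the same $x_0$. Let $v_k,m_k,q_k,(f_k,e_k)$ be the differences of $x_k,n_k,Pu_k,R_k$, and put $\|v\|_*^2=\sum_k\beta^kw_k^2\|v_k\|^2$, with $w_k=\rho^{|t-k|}$. For $\rho$ near $1$, the next two estimates hold with constants independent of $\rho$ and $t$.

Solving the second component of the residual equation for $m$ gives $\|m\|_*\le C(\|v\|_*+\|e\|_*)$. Multiply that component by $\beta^kw_k^2v_k^T$ and sum, as in Proposition 3.3. The terms containing $m$ add up to

$$\sum_{k\ge1}\beta^k\big[w_k^2m_k^T(q_k+f_k)+(w_k^2-w_{k-1}^2)m_k^TAv_{k-1}\big].$$

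Since $m_k^Tq_k\ge0$, we obtain

$$c\|v\|_*^2\le\|e\|_*\|v\|_*+\|m\|_*\big(\|f\|_*+C(1-\rho)\|v\|_*\big).$$

For a fixed $\rho$ close enough to $1$, it follows that $\|v\|_*+\|m\|_*+\|q\|_*\le C(\|e\|_*+\|f\|_*)$. So Proposition 3.3 holds for the pairs $(x_t,u_t)$ with this $\rho$.

Each $R_t$ involves three consecutive terms and is built from linear maps, $P$ and $G$. Hence (5) holds, with the cells of Lemma 4.1 for $W$. Steps 2 and 3 of Proposition 4.2 then give its estimate for $x_1=g^o(x)$, for $u_1$ and for $Pu_1$, and so for $n_1$. The proof of Theorem 5.1 applies with the derivative of (13) in place of (8), and with $p_0=\log(K\Lambda)/\log\rho^{-2}$. ■

## APPENDIX

**Proof of Lemma 4.1.** Write $v=b-a$ and $\ell(s)=a+sv$. It suffices to find a cover of $B$ with the stated property.

*(a) Polytopes.* For a nonempty face $F$, let $N_F$ be the normal cone to $X$ at the relative interior points of $F$. The polyhedra $Z_F=F+N_F$ cover $\mathbb R^d$, and any two are disjoint or meet in a common face. On $Z_F$, the map $P$ equals the projection $P_F$ onto the affine hull of $F$ [21].

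Let $a,b\in Z_F\cap B$. Some $Z_{F'}$ contains $z+\varepsilon v$ for all small $\varepsilon\ge0$. So $P'(z;v)$ exists, and the left side of (4) equals $\|\Psi(b)-\Psi(a)\|$, where $\Psi=P_{F'}-P_F$. We may assume $F'\ne F$. The affine map $\Psi$ vanishes on $Z=Z_F\cap Z_{F'}$.

Choose an affine function $\xi$ that is nonnegative on $Z_F$ and vanishes there exactly on $Z$, with $\xi\equiv1$ if $Z=\emptyset$. Then

$$\|\Psi\|\le C\xi\quad\text{and}\quad\xi\le C\operatorname{dist}(\cdot,Z_{F'})\qquad\text{on }Z_F\cap B.$$

If $Z=\emptyset$, this follows by compactness. Otherwise it follows from Hoffman's bound [12], by which the distance to a nonempty intersection of two polyhedra is at most a constant times the sum of the distances to them. We apply it to $Z=Z_F\cap\{\xi=0\}$ and to $Z=Z_F\cap Z_{F'}$. Therefore

$$\|\Psi(b)-\Psi(a)\|\le C\big(\xi(a)+\xi(b)\big)\le\frac{C\,\xi(\ell(s))}{\bar s}\le\frac{C\|z-\ell(s)\|}{\bar s}.$$

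*(b) Curved boundaries.* We first recall why $P$ is piecewise smooth; compare [19]. The point $y=Pz$ and its multipliers, which are unique and continuous in $z$, solve

$$y+\sum_{i\in\mathcal I}\mu_i\nabla f_i(y)=z,\qquad f_i(y)=0\quad(i\in\mathcal I),$$

where $\mathcal I$ is the active set. For $z$ near $z_0$, this set contains the indices with a positive multiplier at $z_0$ and is contained in the active set at $Pz_0$. Each such system is satisfied at $z_0$ and has a nonsingular Jacobian there, so it has a locally unique $\mathcal C^{1,\alpha}$ solution.

By compactness and the use of cutoff functions, there are $\phi_1,\dots,\phi_n\in\mathcal C^{1,\alpha}(\mathbb R^d)$ such that, at each point near $B$, each component $\phi$ of $P$ equals some $\phi_i$. We then call $i$ *active* at that point. The quotient $(\phi(z+\varepsilon v)-\phi(z))/\varepsilon$ is continuous in $\varepsilon>0$, and its limit points as $\varepsilon\downarrow0$ lie in the finite set $\{\nabla\phi_k(z)^Tv:k\text{ active at }z\}$. So $\phi'(z;v)$ exists and belongs to this set.

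Define the cells by the signs of all the differences $\phi_i-\phi_j$. Let $a,b$ lie in one cell, and put

$$\Theta=\frac{\|z-\ell(s)\|}{\bar s}+\|v\|^{1+\alpha},\qquad V=\{(1-\tau)a+\tau z,\ (1-\tau)b+\tau z:\ 0<\tau\le1\}.$$

For each $w\in V$ there is $t\in(0,1)$ with $\|w-\ell(t)\|\le\bar t\,\Theta$: take $t=\tau s$ or $t=1-\tau(1-s)$, respectively.

Suppose that $\psi=\phi_i-\phi_j$ vanishes at $w\in V$. As $\psi(a)$ and $\psi(b)$ have the same sign,

$$\bar t\,\big(|\psi(a)|+|\psi(b)|\big)\le|(1-t)\psi(a)+t\psi(b)|\le|\psi(\ell(t))|+C\bar t\,\|v\|^{1+\alpha}\le C\bar t\,\Theta.$$

The connected set $V$ is covered by the closed sets $\{\phi=\phi_i\}$. So any two indices that are active somewhere on $V$ are joined by a chain of at most $n$ indices in which consecutive functions agree at a point of $V$. Hence $|\phi_i-\phi_j|\le C\Theta$ at $a$ and at $b$ for all such indices $i,j$.

By continuity, these indices include one that is active at $a$ and one that is active at $b$. They also include an index $k$ with $\phi'(z;v)=\nabla\phi_k(z)^Tv$. Thus $\phi_k(b)-\phi_k(a)$ is within $C\Theta$ of $\phi(b)-\phi(a)$. Finally,

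$$\big|\nabla\phi_k(z)^Tv-(\phi_k(b)-\phi_k(a))\big|\le C\big(\|z-\ell(s)\|+\|v\|\big)^{1+\alpha}\le C\Theta,$$

which proves (4). ■

## REFERENCES

[1] A. Araujo, *The once but not twice differentiability of the policy function*, Econometrica **59** (1991), 1383–1393.

[2] A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos, *The explicit linear quadratic regulator for constrained systems*, Automatica **38** (2002), 3–20.

[3] J. Bergh and J. Löfström, *Interpolation spaces: An introduction*, Springer, 1976.

[4] M. Sh. Birman and M. Z. Solomyak, *Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$*, Math. USSR-Sbornik **2** (1967), 295–317.

[5] M. Boldrin and L. Montrucchio, *On the indeterminacy of capital accumulation paths*, J. of Economic Theory **40** (1986), 26–39.

[6] G. Bourdaud and Y. Meyer, *Fonctions qui opèrent sur les espaces de Sobolev*, J. of Functional Analysis **97** (1991), 351–360.

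[7] J. M. Combes and L. Thomas, *Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators*, Comm. Math. Phys. **34** (1973), 251–270.

[8] R. A. DeVore, *Nonlinear approximation*, Acta Numerica **7** (1998), 51–150.

[9] G. Gnecco and M. Sanguineti, *Value and policy function approximations in infinite-horizon optimization problems*, J. of Dynamical Systems and Geometric Theories **6** (2008), 123–147.

[10] A. Haraux, *How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities*, J. Math. Soc. Japan **29** (1977), 615–631.

[11] D. P. Hardin and P. R. Massopust, *The capacity for a class of fractal functions*, Comm. Math. Phys. **105** (1986), 455–460.

[12] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards **49** (1952), 263–265.

[13] H. Johnen and K. Scherer, *On the equivalence of the K-functional and moduli of continuity and some applications*, Lecture Notes in Mathematics 571, pp. 119–140, Springer, 1977.

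[14] L. Montrucchio, *Lipschitz continuous policy functions for strongly concave optimization problems*, J. of Mathematical Economics **16** (1987), 259–273.

[15] L. Montrucchio, *Dynamic complexity of optimal paths and discount factors for strongly concave problems*, J. of Optimization Theory and Applications **80** (1994), 385–406.

[16] L. Montrucchio, *Thompson metric, contraction property and differentiability of policy functions*, J. of Economic Behavior and Organization **33** (1998), 449–466.

[17] S. Na and M. Anitescu, *Exponential decay in the sensitivity analysis of nonlinear dynamic programming*, SIAM J. on Optimization **30** (2020), 1527–1554.

[18] K. Nishimura and M. Yano, *Chaotic solutions in dynamic linear programming*, Chaos, Solitons & Fractals **7** (1996), 1941–1953.

[19] J.-S. Pang and D. Ralph, *Piecewise smoothness, local invertibility, and parametric analysis of normal maps*, Mathematics of Operations Research **21** (1996), 401–426.

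[20] J. P. Rincón-Zapatero and M. S. Santos, *Differentiability of the value function without interiority assumptions*, J. of Economic Theory **144** (2009), 1948–1964.

[21] S. M. Robinson, *Normal maps induced by linear transformations*, Mathematics of Operations Research **17** (1992), 691–714.

[22] M. S. Santos, *Smoothness of the policy function in discrete time economic models*, Econometrica **59** (1991), 1365–1382.

[23] M. S. Santos, *On high-order differentiability of the policy function*, Economic Theory **3** (1993), 565–570.

[24] S. Shin, M. Anitescu, and V. M. Zavala, *Exponential decay of sensitivity in graph-structured nonlinear programs*, SIAM J. on Optimization **32** (2022), 1156–1183.

[25] E. M. Stein, *Singular integrals and differentiability properties of functions*, Princeton University Press, 1970.
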